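# The newest lag is free: how much smoothness does a Granger causality test need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Doubly robust tests of Granger causality in mean regress a series on its own $q$ lags and treat those lags as an ordinary covariate. We ask in which lags the regression function has to be smooth when the innovations have a smooth density. Let $s_j$ be its Hölder exponent in lag $j$, and let $D=\sum_{j=2}^q1/s_j$, a sum that omits the newest lag. First, if $D<2$, a doubly robust test with a multiplier bootstrap has uniformly correct size and the local power of the oracle test. No smoothness is imposed in the newest lag or on the dynamics of the causing series. Second, if $D>2$, no uniformly valid test detects all alternatives at the parametric rate. Third, if a single older lag is unrestricted, no uniformly valid test has nontrivial power against any bounded Markov alternative with a smooth positive transition density. Among autoregressions with Gaussian errors and arbitrary regression functions, causality is testable with one lag, while non-causal models with two lags imitate every stable Gaussian VAR(1).

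## 1 Introduction

Flexible regression methods make it possible to test for Granger causality (Granger, 1969) without a parametric model. Building on Zhou et al. (2023), Hui, Liu and Song (2025), henceforth HLS, fit two networks. One estimates the conditional mean $m$ of $Y_t$ given its $q$ lags. The other estimates the conditional characteristic function $\phi$ of the lags of $X_t$ given those of $Y_t$. Their theory requires both estimators to converge faster than $n^{-1/4}$. The recent tests of Shi and Shah (2026) and Xie et al. (2026) likewise require two consistent estimators whose errors have product $o(n^{-1/2})$.

Some restriction is unavoidable. Shah and Peters (2020) showed that an unrestricted conditional independence null admits no valid test with nontrivial power, by hiding one variable in the trailing digits of the covariate. Bodik and Pasche (2024) gave a time series version. For independent data with a $q$-dimensional covariate, Robins et al. (2009) showed that root-$n$ inference on an expected conditional covariance requires the Hölder exponents of the two nuisance functions to sum to at least $q/2$.

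The lags of a time series are not an ordinary covariate, however. Each of them was once a response and contains an innovation. An innovation with a smooth density, such as the Gaussian errors in the simulations of HLS, destroys whatever was hidden in the trailing digits. We therefore ask: *if the innovations are smooth, in which lags does $m$ still have to be smooth?*

The answer is that smoothness is needed in every lag except the newest. The trailing digits of $Y_t$ are new at date $t$, so $X_t$ cannot depend on them. One period later they are available to both series, and they can act as a shared random key.

We make this precise in three ways. First, we construct a uniformly valid test with oracle local power when $\sum_{j\ge2}1/s_j<2$, and we show that the constant 2 cannot be increased. For equal exponents the condition reads $s>(q-1)/2$, and for $q=1$ it is empty. By comparison, the network bound in HLS needs more than $q$ derivatives in all lags. Our assumptions give no convergence rate for $m$ and, when $q\ge2$, none for $\phi$. Second, we show that one unrestricted older lag restores the impossibility of Shah and Peters, even with uniformly smooth innovations, uniform geometric mixing and known dynamics of $X_t$. Third, we show that the same contrast holds within models with additive Gaussian errors.

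Several ingredients come from earlier work. Lee (2008) and Eckles et al. (2020) used noise in a running variable to obtain smooth conditional means in regression discontinuity designs. The product form of the series bias is due to Donald and Newey (1994). Our refitting scheme is close to those of Newey and Robins (2018) and Mukherjee, Newey and Robins (2017). Theorem 3 adapts the construction of Robins et al. (2009). Random tables whose entries are never revisited appear in Robins and Ritov (1997) and Kim et al. (2022). The encoding in Theorem 4 draws on the one-time pad (Shannon, 1949) and on dither modulation (Chen and Wornell, 2001). To our knowledge, the asymmetry between lags and the exact imitation in Theorem 4 are new.

Section 2 introduces the hypotheses and the statistic. Section 3 treats size, power and lower bounds, Section 4 treats Gaussian autoregressions, and Section 5 concludes. The assumptions and proofs are in the Appendix.

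## 2 Hypotheses and test statistic

We observe $n$ consecutive values of a strictly stationary series $V_t=(X_t,Y_t)$ with natural filtration $\mathcal F_t$. Put $\mathcal H_t=\sigma(\mathcal F_{t-1},X_t)$. Fix $1\le p\le q$ and write
$$\mathbf X_{t-1}=(X_{t-1},\dots,X_{t-p}),\qquad \mathbf Y_{t-1}=(Y_{t-1},\dots,Y_{t-q}),\qquad \mathbf W_{t-1}=(\mathbf X_{t-1},\mathbf Y_{t-1}).$$
With $m(\mathbf Y_{t-1})=E(Y_t\mid\mathbf Y_{t-1})$, the null hypothesis is
$$\mathrm H_0:\quad E(Y_t\mid\mathcal F_{t-1})=m(\mathbf Y_{t-1})\quad\text{a.s.}$$
HLS assume that the series is Markov with state $\mathbf W_{t-1}$. Our positive results do not need this, and every process in our lower bounds satisfies it.

Let $I=[0,1]$. Fix an integer $r\ge1$ and exponents $s_2,\dots,s_q\in[0,\infty)$, and put
$$D=\sum_{j=2}^q\frac1{s_j}\in[0,\infty].$$
The model $\mathcal M(C)$ consists of the laws satisfying Assumptions 1–3 with constant $C$. Apart from mixing, moment and density bounds, there are two requirements:

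- The conditional density of $Y_t$ given $\mathcal H_t$ has $r$ bounded derivatives on $I$. It may depend on the past in any measurable way.
- The function $m(y_1,\dots,y_q)$ is $s_j$-Hölder in $y_j$ for $j\ge2$, where $s_j=0$ means no restriction. Nothing is required in $y_1$.

Let $\mathcal N(C)\subset\mathcal M(C)$ be the laws satisfying $\mathrm H_0$. Tests $T_n\in[0,1]$ are *uniformly valid* at level $\alpha\in(0,1)$ if
$$\limsup_{n\to\infty}\ \sup_{P\in\mathcal N(C)}E_PT_n\le\alpha\qquad\text{for every }C.$$

Put $1_t=1\{\mathbf Y_{t-1}\in I^q\}$. As in HLS, we measure causality by
$$\Psi(\mu,\nu)=E\big[1_t\{Y_t-m(\mathbf Y_{t-1})\}\,e^{i\mu^\top\mathbf Y_{t-1}+i\nu^\top\mathbf X_{t-1}}\big].$$
The indicator equals one when $Y_t$ takes values in $I$, and otherwise trims the tails.

Fix frequencies $(\mu_l,\nu_l)$, $l=1,\dots,L$, with $\nu_1\ne0$. Let $g_t\in\mathbb R^{2L}$ collect the real and imaginary parts of $1_te^{i\mu_l^\top\mathbf Y_{t-1}+i\nu_l^\top\mathbf X_{t-1}}$. Then $\gamma(\mathbf Y_{t-1})=E(g_t\mid\mathbf Y_{t-1})$ collects those of $1_te^{i\mu_l^\top\mathbf Y_{t-1}}\phi(\nu_l\mid\mathbf Y_{t-1})$. The oracle score of HLS is
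$$\psi^\circ_t=\{Y_t-m(\mathbf Y_{t-1})\}\{g_t-\gamma(\mathbf Y_{t-1})\}.$$
We keep the form of their statistic and bootstrap, and change the nuisance estimators. The argument $\mathbf Y_{t-1}$ is often omitted below.

**Algorithm 1** (for $1/r+D<2$).

**Input.** The data, the frequencies, the level $\alpha$, and $\eta>0$ with $(\frac12+\eta)(\frac1r+D)\le1-4\eta$.

**Step 1.** Cut the $j$th axis of $I^q$ into $K_j$ equal intervals, where $K_1=\lceil n^{(1/2+\eta)/r}\rceil$ and $K_j=\lceil n^{(1/2+\eta)/s_j}\rceil$ for $j\ge2$. Let $\mathcal S$ consist of the functions that vanish off $I^q$ and, on each cell, are polynomials of degree $<r$ in $y_1$ and $<s_j$ in $y_j$. Let $B$ be a vector of basis functions of $\mathcal S$.

**Step 2.** Put $k_0=\lceil1/(2\eta)\rceil$. Form blocks $0,\dots,k_0$ of $n_0=\lceil n^{1-\eta}\rceil$ consecutive dates, and a final block $\mathcal T$ of the remaining $n_1=n-o(n)$ dates. Leave $q+\lceil\log^2n\rceil$ dates before each block. Write $\mathbb E_k$ for the average over block $k$.

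**Step 3.** Put $\widehat G=\mathbb E_0[BB^\top]$, and accept $\mathrm H_0$ if it is singular. Otherwise put $\widehat m=B^\top\widehat G^{-1}\mathbb E_0[BY_t]$. For each coordinate of $g_t$, compute
$$\widehat\gamma_0=0,\qquad \widehat\gamma_k=\widehat\gamma_{k-1}+B^\top\widehat G^{-1}\,\mathbb E_k[B(g_t-\widehat\gamma_{k-1})],\qquad \widehat\gamma=\widehat\gamma_{k_0}.$$

**Step 4.** Put $\widehat\psi_t=(Y_t-\widehat m)(g_t-\widehat\gamma)$, $\widehat S_n=n_1^{-1/2}\sum_{t\in\mathcal T}\widehat\psi_t$ and $\mathrm{KS}_n=|\widehat S_n|_\infty$.

**Step 5.** Reject if $\mathrm{KS}_n$ exceeds the conditional $(1-\alpha)$-quantile of its version with independent standard normal multipliers. This is the quantile of $|N(0,\widehat\Sigma_n)|_\infty$, where $\widehat\Sigma_n=n_1^{-1}\sum_{t\in\mathcal T}\widehat\psi_t\widehat\psi_t^\top$.

## 3 Theory

In Sections 3.1–3.3 we assume $1/r+D<2$, which holds for large $r$ whenever $D<2$. The law may vary with $n$ within a fixed $\mathcal M(C)$. Constants implied by $\lesssim$ depend neither on $n$ nor on the law.

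### 3.1 Properties of the nuisance estimators

Let $\bar m$ and $\bar\gamma$ be the population least squares projections of $Y_t$ and $g_t$ onto $\mathcal S$. Put $\epsilon_n=n^{-1/2-\eta}$ and
$$m^\perp=m1_{I^q}-\bar m,\qquad u_t=g_t-\bar\gamma(\mathbf Y_{t-1}),\qquad \psi_t=(Y_t-\bar m)u_t,\qquad \Sigma_n=E\psi_t\psi_t^\top .$$
Write a point of $I^q$ as $(y,z)$, where $y$ is the newest lag. The approximation error $m^\perp$ need not be small. The first lemma shows that it oscillates in $y$ for every fixed $z$.

**Lemma 1.** *Suppose Assumptions 1–3 hold.*

*(i) We have $\|m^\perp\|_8\lesssim1$, and $|\partial_y^k\bar\gamma|\lesssim1$ within each cell for $0\le k\le r$.*

*(ii) There is a function $\Lambda$ on $I^{q-1}$, with $\int\Lambda^8\lesssim1$, such that*
$$\Big|\int_Im^\perp(y,z)\varphi(y)\,dy\Big|\le\epsilon_n\Lambda(z)$$
*whenever the derivatives of $\varphi$ of orders $0,\dots,r$ are bounded by one within each of the $K_1$ intervals.*

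Consequently the omitted part of $m$ behaves like a second innovation, dated one period earlier than the first. Put
$$\varepsilon_t=Y_t-E(Y_t\mid\mathcal F_{t-1}),\qquad \zeta_t=m^\perp(\mathbf Y_t)\,u_{t+1}.$$

**Lemma 2.** *Suppose Assumptions 1–3 hold. Then $\|E(\zeta_t\mid\mathcal H_t)\|_8\lesssim\epsilon_n$ and $|E(\varepsilon_tu_t\zeta_t^\top)|\lesssim\epsilon_n$.*

Estimating the projections has no first-order effect.

**Lemma 3.** *Suppose Assumptions 1–3 hold. Then $\widehat S_n=n_1^{-1/2}\sum_{t\in\mathcal T}\psi_t+o_p(1)$ and $\widehat\Sigma_n=\Sigma_n+o_p(1)$. Moreover, $\operatorname{tr}\Sigma_n\asymp1$.*

### 3.2 Asymptotic null distribution and bootstrap

**Theorem 1.** *Along any sequence in $\mathcal N(C)$, the Prokhorov distance between the law of $\widehat S_n$ and $N(0,\Sigma_n)$ tends to zero. Moreover, for every $C$,*
$$\sup_{P\in\mathcal N(C)}\big|P(\text{Algorithm 1 rejects})-\alpha\big|\to0 .$$

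The score $\psi_t$ need not be close to a martingale difference for $\mathcal F_t$, so one might expect to need a long-run variance estimator. Lemma 2 shows why independent multipliers still suffice.

When $q=1$, one may take $r=1$, and the fits are piecewise constant. The theorem then holds with no regularity of $m$ at all.

### 3.3 Consistency and asymptotic local power

Consider the local alternatives
$$\mathrm H_{1n}:\quad E(Y_t\mid\mathcal F_{t-1})=m(\mathbf Y_{t-1})+n^{-1/2}\Delta(\mathbf W_{t-1}),\qquad|\Delta|\le C,$$
where $m$ and $\Delta$ may depend on $n$.

**Theorem 2.** *Consider a sequence of laws in $\mathcal M(C)$.*

*(i) If $\sqrt n\max_l|\Psi(\mu_l,\nu_l)|\to\infty$, the power of Algorithm 1 tends to one.*

*(ii) Under $\mathrm H_{1n}$, the Prokhorov distance between the law of $\widehat S_n$ and $N(E[\Delta g_t],\Sigma_n)$ tends to zero.*

*(iii) Under $\mathrm H_{1n}$, if $m$ and $\gamma$ converge in $L^2(I^q)$, then*
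$$\widehat S_n=n_1^{-1/2}\sum_{t\in\mathcal T}\psi_t^\circ+o_p(1),\qquad\widehat\Sigma_n=E\psi_t^\circ\psi_t^{\circ\top}+o_p(1).$$

Since $n_1/n\to1$, part (iii) says that the test has the local power of the oracle that knows $m$ and $\phi$.

Part (i) gives consistency. Suppose that $X_t$ has an exponential moment and that $E(Y_t\mid\mathbf W_{t-1})\neq m$ with positive probability on $\{1_t=1\}$. Then $\Psi$ is real analytic and not identically zero. As in Bierens (1990), almost every choice of frequencies detects this alternative.

### 3.4 The older lags are not free

In this section $r$ is arbitrary. The next theorem shows that Theorem 2(i) fails for every uniformly valid test when $D>2$. Let $\nu^\circ=(1,0,\dots,0)$.

**Theorem 3.** *Suppose $2<D<\infty$. There is a constant $C$ with the following property. For any tests $T_n$ and any positive $\delta_n=o(n^{-2/(2+D)})$, there are, for large $n$, laws $Q_n\in\mathcal M(C)$ with $|\Psi(0,\nu^\circ)|\ge\delta_n/C$ and*
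$$E_{Q_n}T_n\le\sup_{P\in\mathcal N(C)}E_PT_n+o(1).$$

Here $n^{-2/(2+D)}$ is of larger order than $n^{-1/2}$. The regression functions in the proof do not depend on the newest lag, so smoothness in that lag would not help.

When $D=\infty$ the loss is complete. Call $Q$ a *smooth alternative* if it violates $\mathrm H_0$ and is the stationary law of a Markov series in $I^2$ whose transition density $f(x,y\mid\mathbf w)$ is positive and $C^\infty$ on $I^2\times I^{p+q}$.

**Theorem 4.** *Suppose $s_j=0$ for some $j\in\{2,\dots,q\}$. For every smooth alternative $Q$ there is a constant $C$ such that, for every $n$ and every test $T_n$,*
$$E_QT_n\le\sup_{P\in\mathcal N(C)}E_PT_n .$$
*Hence a uniformly valid test has asymptotic power at most $\alpha$ against every smooth alternative.*

The constant depends on $Q$ but not on $n$. The null laws in the proof have the same conditional law of $X_t$ given the past as $Q$. Their regression functions are
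$$m(y_1,\dots,y_q)=\Gamma\big(\xi(y_j)-\omega y_1\big),$$
where $\Gamma$ is a fixed smooth periodic function, $\omega$ is a fixed number, and $\xi$ is a rapidly varying key.

At each date, the innovation writes the conditional mean that $Q$ prescribes for the next date into the phase $\omega Y_t$ modulo one, shifted by the key. The function $m$ then reads it back. The innovation density must stay smooth, so the reading error cannot vanish. The main work is to absorb that error exactly into the next innovation.

## 4 Gaussian autoregressions

The proof of Theorem 4 uses the freedom that $\mathrm H_0$ leaves to higher moments and to contemporaneous dependence. Neither is needed to imitate linear causality. Let $\mathcal G_q(\sigma,C)$ be the set of laws that satisfy Assumption 1 and
$$X_t=F(\mathbf W_{t-1})+\sigma e_{1t},\qquad Y_t=m(\mathbf Y_{t-1})+\sigma e_{2t}.$$
Here $p=q$, the functions $F$ and $m$ are measurable, and $e_t\sim N(0,I_2)$ is independent of $\mathcal F_{t-1}$. Below, a Gaussian VAR is bivariate, centered and stable, with nonsingular innovation covariance.

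**Theorem 5.** *(i) For $q=r=1$, the size of Algorithm 1 tends to $\alpha$ uniformly over $\mathcal G_1(\sigma,C)$, for all $\sigma,C>0$. Against a Gaussian VAR(1) that violates $\mathrm H_0$, its power tends to one for almost every choice of frequencies.*

*(ii) For every Gaussian VAR($k$) law $Q$ there are $\sigma,C>0$ such that, for every $n$ and every test $T_n$,*
$$E_QT_n\le\sup_{P\in\mathcal G_{2k}(\sigma,C)}E_PT_n .$$

Taking $k=1$, the same VAR(1) is detected with probability tending to one when the null allows one lag. It cannot be distinguished from the null when two lags are allowed.

## 5 Conclusion

A smooth innovation density can replace smoothness of the regression function in the newest lag, and in no other. With one lag, a doubly robust Granger test needs no rate condition on $m$. Each further lag adds $1/s_j$ to a total that must not exceed 2 for root-$n$ testing. This is the cost of choosing a long lag order as a precaution.

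The results are for fixed lag orders and finitely many frequencies, and Algorithm 1 uses the exponents $s_j$. We have not studied its finite-sample performance. We also leave open the boundary case $D=2$, and whether the rate in Theorem 3 is attainable.

# Appendix

## A Assumptions

**Assumption 1.** The series $V_t$ is strictly stationary, $E|V_t|^8\le C$, and its mixing coefficients satisfy $\beta(k)\le Ce^{-k/C}$. The conditional density of $X_t$ given $\mathcal F_{t-1}$ and the conditional density $f_t$ of $Y_t$ given $\mathcal H_t$ exist and are bounded by $C$.

**Assumption 2.** Almost surely, $f_t$ is $r$ times continuously differentiable on $I$, with derivatives bounded by $C$. The density of $\mathbf Y_t$ is at least $1/C$ on $I^q$.

**Assumption 3.** For each $j\ge2$ with $s_j>0$, put $k=\lceil s_j\rceil-1$. On $I^q$, with the other arguments fixed, $m$ is $k$ times differentiable in $y_j$, and its $k$th derivative is Hölder in $y_j$ with exponent $s_j-k$ and constant $C$.

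## B Proofs of lemmas

By Assumption 1, every fixed finite subvector of the series has a bounded density. The number of cells is $K=\prod_jK_j\lesssim n^{1-4\eta}$.

Algorithm 1 does not depend on the basis. We take $B$ orthonormal for the law of $\mathbf Y_t$, with each coordinate supported on one cell. The density bounds and the equivalence of norms on polynomials give $|B|^2\lesssim K$. Hence, on each cell, the projection of a function is bounded by a constant times the cell average of its absolute value. In particular, projection is a bounded operator on $L^8$ and on $L^\infty$.

We use two standard consequences of mixing for variables $h_t=h(V_t,\dots,V_{t-q})$.

First, Davydov's (1968) inequality gives $|\mathrm{Cov}(h_0,h_k)|\lesssim\beta(k-q)^{1/2}\|h\|_4^2$ for $k>q$. Using Cauchy–Schwarz instead for $k\lesssim\log n$ gives the second bound in
$$\mathrm{Var}\Big(N^{-1/2}\sum_{t=1}^Nh_t\Big)\lesssim\min\big\{\|h\|_4^2,\ \|h\|_2^2\log n+n^{-2}\|h\|_4^2\big\}.\tag{B.1}$$

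Second, by Berbee's (1979) lemma, $N$ stretches of the series separated by gaps of length $k$ can be replaced by independent copies, outside an event of probability at most $N\beta(k)$. Consider $O(K)$ functions with $|h|\lesssim K$ and $Eh^2\lesssim K$. Cut a training block into runs of length $\ell$, a large multiple of $\log n$, and apply the lemma to the odd and even runs separately. A run sum is $O(\ell K)$ and has variance $O(\ell^2K)$. Bernstein's inequality and a union bound give
$$\max_h|(\mathbb E_k-E)h|=O_p\big(\sqrt{K/n_0}\,\log n\big)=o_p(n^{-\eta}).\tag{B.2}$$

### B.1 Lemma 1

The bound on $\|m^\perp\|_8$ follows from $\|m\|_8\le\|Y_t\|_8$.

Fix a cell $A\times A'$, where $A$ is an interval of the newest lag. Let $\pi(z)$ be the vector of the permitted monomials in $z$, after rescaling $A'$ to the unit cube. If $q=1$, take $\pi=1$ and $|A'|=1$. Write $\mathbf Y_t=(Y_t,Z_t)$, and write one coordinate of $g_{t+1}$ as $g(\mathbf X_t,Y_t,Z_t)$. Both $\mathbf X_t$ and $Z_t$ are $\mathcal H_t$-measurable. Define
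$$G(y)=|A'|^{-1}E\big[1_{A'}(Z_t)\,\pi(Z_t)\pi(Z_t)^\top f_t(y)\big],$$
$$N(y)=|A'|^{-1}E\big[1_{A'}(Z_t)\,\pi(Z_t)\,g(\mathbf X_t,y,Z_t)f_t(y)\big].$$
By Assumption 2, both have $r$ bounded derivatives, and the eigenvalues of $G(y)$ are bounded away from zero. So $G^{-1}$ also has $r$ bounded derivatives.

On the cell, $\bar\gamma=a(y)^\top\pi(z)$. The normal equations say that $a$ is the projection of $G^{-1}N$ onto vector polynomials of degree $<r$, in the inner product $\int_Aa_1^\top Ga_2\,dy$. Let $a_0$ be the Taylor polynomial of $G^{-1}N$ of degree $r-1$. Its derivatives are bounded, and its error is $O(K_1^{-r})$. Therefore $a-a_0$ has root mean square $O(K_1^{-r})$ on $A$. By equivalence of norms, its $k$th derivative is $O(K_1^{k-r})$. This proves (i).

For (ii), let $\Pi_j$ be the Lebesgue projection onto the permitted piecewise polynomials in $y_j$. It is bounded on $L^\infty$, and Assumption 3 gives $|m-\Pi_jm|\lesssim K_j^{-s_j}\le\epsilon_n$. Telescoping gives $|m-\Pi_2\cdots\Pi_qm|\lesssim\epsilon_n$. Thus on $I\times A'$, for almost every $y$,
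$$m^\perp(y,z)=c(y)^\top\pi(z)+O(\epsilon_n),\qquad |c(y)|\lesssim1+|A'|^{-1}\int_{A'}|m^\perp(y,z')|\,dz',$$
with $c$ measurable. Since $m^\perp$ is orthogonal to $\mathcal S$, every bounded vector polynomial $T$ of degree $<r$ satisfies
$$\int_Ac^\top GT\,dy=O(\epsilon_n|A|).$$

Fix $z\in A'$, and take for $T$ the Taylor polynomial of $G(y)^{-1}\pi(z)\varphi(y)$. Its error is $O(K_1^{-r})=O(\epsilon_n)$, so
$$\Big|\int_Am^\perp(y,z)\varphi(y)\,dy\Big|\lesssim\epsilon_n\int_A(1+|c(y)|)\,dy .$$
Summing over $A$ proves (ii), with $\Lambda$ equal on $A'$ to a constant times $1+|A'|^{-1}\int_{I\times A'}|m^\perp|$. Jensen's inequality gives $\int\Lambda^8\lesssim1$. ∎

### B.2 Lemma 2

If $Z_t\notin I^{q-1}$, then $\zeta_t=0$. Otherwise, given $\mathcal H_t$, the vector $u_{t+1}$ is a function $u(Y_t)$. By Lemma 1(i), it has $r$ bounded derivatives within each interval. Apply Lemma 1(ii) to the coordinates of $u(y)f_t(y)$ and of $\{y-E(Y_t\mid\mathcal F_{t-1})\}u(y)f_t(y)$. This gives
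$$|E(\zeta_t\mid\mathcal H_t)|\lesssim\epsilon_n\Lambda(Z_t),\qquad |E(\varepsilon_t\zeta_t\mid\mathcal H_t)|\lesssim\epsilon_n\Lambda(Z_t)\{1+|E(Y_t\mid\mathcal F_{t-1})|\}.$$
Since $u_t$ is bounded and $\mathcal H_t$-measurable, both claims follow. ∎

### B.3 Lemma 3

By Berbee's lemma we may take the $k_0+2$ blocks to be independent. Expectations of fitted functions are taken with the fits held fixed. We treat one coordinate of $g_t$ at a time.

*Step 1: errors of the fits.* Let $a$ and $d_k$ be the coefficient vectors of $\widehat m-\bar m$ and $\widehat\gamma_k-\bar\gamma$. The matrix $R=\mathrm{Id}-\widehat G^{-1}$ is block diagonal, and (B.2) gives $\|R\|=O_p(n^{-\eta})$. Since $a=\widehat G^{-1}\mathbb E_0[B(Y_t-\bar m)]$, (B.1) gives
$$|a|=O_p\big(\sqrt{K\log n/n_0}\big)=O_p(n^{-\eta}).$$
Since $E[B(g_t-\widehat\gamma_{k-1})]=-d_{k-1}$, we have
$$d_k=Rd_{k-1}+\widehat G^{-1}N_k,\qquad N_k=(\mathbb E_k-E)[B(g_t-\widehat\gamma_{k-1})].\tag{B.3}$$
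Apply (B.2) to the coordinates of $\sqrt K N_k$, conditionally on the earlier blocks. Working cell by cell, induction from $\|\bar\gamma\|_\infty\lesssim1$ gives $\|\widehat\gamma_k-\bar\gamma\|_\infty=O_p(n^{-\eta})$ for $1\le k\le k_0$.

*Step 2: their inner product.* Iterating (B.3) gives
$$a^\top d_{k_0}=a^\top R^{k_0}d_0+\sum_{k=1}^{k_0}\big(\widehat G^{-1}R^{k_0-k}a\big)^\top N_k .$$
The vector multiplying $N_k$ depends only on block 0 and has norm $O_p(|a|)$. Applying (B.1) conditionally on the earlier blocks,
$$a^\top d_{k_0}=O_p\big(|a|n^{-\eta k_0}+|a|\sqrt{\log n/n_0}\big)=o_p(n^{-1/2}).$$
The last step uses $\eta k_0\ge1/2$ and $\sqrt K/n_0\lesssim n^{-1/2-\eta}$.

*Step 3: the statistic.* We have
$$\widehat\psi_t-\psi_t=-(\widehat m-\bar m)(g_t-\widehat\gamma)-(Y_t-\bar m)(\widehat\gamma-\bar\gamma).$$
Given the training blocks, this has mean $a^\top d_{k_0}$, by the orthogonality of projection residuals. Its $L^2$ norm is $O_p(n^{-\eta})$ and its $L^4$ norm is $O_p(\sqrt K)$. Step 2 and (B.1) give the expansion of $\widehat S_n$.

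Also $n_1^{-1}\sum|\widehat\psi_t-\psi_t|^2=o_p(1)$, and $n_1^{-1}\sum\psi_t\psi_t^\top=\Sigma_n+o_p(1)$ by (B.1) and $\|\psi_t\|_8\lesssim1$. This proves the claim for $\widehat\Sigma_n$ and the upper bound on the trace.

*Step 4: nondegeneracy.* Since $f_t\le C$, the variance $\mathrm{Var}(Y_t\mid\mathcal F_{t-1})$ is bounded below. Hence $\operatorname{tr}\Sigma_n\gtrsim E|u_t|^2$.

Choose a cube that contains $\mathbf X_{t-1}$ with probability at least $1-1/(4C)$. Within it, the set $\{x:|e^{i\nu_1^\top x}-c|\le\delta\}$ has Lebesgue measure $O(\delta)$, uniformly in $c\in\mathbb C$. The vector $\mathbf W_{t-1}$ has a bounded density, and $P(1_t=1)\ge1/C$. So $P(|u_t|>\delta)\ge1/(2C)$ for a small fixed $\delta$. ∎

## C Main proofs

### C.1 Proof for Theorems 1 and 2

Assume $\mathrm H_{1n}$; the null is the case $\Delta=0$. Then
$$\psi_t=\varepsilon_tu_t+\zeta_{t-1}+n^{-1/2}\Delta u_t .$$
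Shift the middle term by one period and put
$$M_t=\varepsilon_tu_t+\zeta_t-E(\zeta_t\mid\mathcal H_t).$$
This is a martingale difference for $\mathcal F_t$, with $\|M_t\|_8\lesssim1$. The definition of $m$ gives $E(\Delta\mid\mathbf Y_{t-1})=0$, so $E[\Delta u_t]=E[\Delta g_t]$. Lemmas 2 and 3, (B.1) and $\sqrt n\,\epsilon_n\to0$ now yield
$$\widehat S_n=n_1^{-1/2}\sum_{t\in\mathcal T}M_t+E[\Delta g_t]+o_p(1).$$

The term $\varepsilon_tu_t$ is orthogonal to $\zeta_{t-1}$. By Lemma 2 it is asymptotically orthogonal to $\zeta_t$. Hence
$$EM_tM_t^\top=E\varepsilon_t^2u_tu_t^\top+E\zeta_t\zeta_t^\top+o(1)=\Sigma_n+o(1).$$
Applying (B.1) to products of coordinates of $\varepsilon_tu_t+\zeta_t$ gives $n_1^{-1}\sum M_tM_t^\top=\Sigma_n+o_p(1)$. The moment bound gives $n_1^{-1/2}\max_t|M_t|\to0$ in $L^2$.

Pass to a subsequence along which $\Sigma_n\to\Sigma$ and $E[\Delta g_t]$ converges. By McLeish (1974), the sum of a martingale difference array converges to $N(0,v)$ if its largest term tends to zero in $L^2$ and its sum of squares tends to $v$ in probability. Applied to linear combinations of $M_t$, this proves Theorem 2(ii) and the first claim of Theorem 1.

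By Lemma 3, $\Sigma\ne0$. The distribution function of $|N(0,\Sigma)|_\infty$ is therefore continuous and strictly increasing on $[0,\infty)$. So the bootstrap quantile converges in probability to its $(1-\alpha)$-quantile, and the null rejection probability tends to $\alpha$. The sequence of laws was arbitrary, so the convergence is uniform.

For Theorem 2(i), every law in $\mathcal M(C)$ satisfies $\psi_t=(Y_t-m)u_t+\zeta_{t-1}$. By Lemma 2, $E\psi_t=E[(Y_t-m)g_t]+O(\epsilon_n)$. Lemma 3 and (B.1) then give
$$\widehat S_n=\sqrt{n_1}\,E[(Y_t-m)g_t]+O_p(1),$$
while the critical value is $O_p(1)$.

For Theorem 2(iii), the mesh tends to zero in every direction. Convergence of $m$ and $\gamma$ therefore implies $\|m^\perp\|_2+\|\gamma-\bar\gamma\|_2\to0$. Now
$$\psi_t-\psi_t^\circ=(\varepsilon_t+n^{-1/2}\Delta)(\gamma-\bar\gamma)+\zeta_{t-1}.$$
Since $\gamma-\bar\gamma$ is bounded, this tends to zero in $L^2$, which gives the claim for $\widehat\Sigma_n$. The sequences $\varepsilon_t(\gamma-\bar\gamma)$ and $\zeta_t-E(\zeta_t\mid\mathcal H_t)$ are martingale differences with vanishing variance. The remaining terms have $L^1$ norm $o(n^{-1/2})$. This gives the claim for $\widehat S_n$. ∎

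### C.2 Proof for Theorem 3

Here and in C.3 we use Doeblin's bound. If a transition density is at least $c$ on $I^2$, the $q$-step kernel of $\mathbf W_t$ dominates $c^q$ times the uniform law. From any initial law, the chain is then within $(1-c^q)^{\lfloor t/q\rfloor}$ of stationarity at time $t$, in total variation. It is geometrically $\beta$-mixing, with constants depending only on $c$ and $q$.

*Step 1: the laws.* Write $\delta=\delta_n\le1$. Cut the axis of lag $j\ge2$ into $\lceil\delta^{-1/s_j}\rceil$ equal parts. This gives $J\asymp\delta^{-D}$ boxes in $I^{q-1}$, and $J/n\to\infty$.

On each box, let $b(z)\in[0,1]$ be a rescaled copy of a fixed nonzero smooth bump supported in the interior. Let $\lambda(z)\in\{-1,1\}$ be constant on each box. Then $\delta\lambda b$ satisfies Assumption 3 with a fixed constant.

Put $\chi(v)=v-\frac12$. Given all earlier pairs, draw $(X_t,Y_{t+1})\in I^2$ from one of the densities
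$$P_\lambda:\ \{1+\lambda b\chi(x)\}\{1+\delta\lambda b\chi(y)\},\qquad Q_\lambda:\ 1+\lambda b\chi(x)+\delta b^2\chi(x)\chi(y),$$
where $\lambda$ and $b$ are evaluated at $Z_t=(Y_{t-1},\dots,Y_{t-q+1})$. Both densities are at least $1/4$, and their difference is $\delta\lambda b\chi(y)$.

In both models, $X_t$ and $Y_t$ are independent given $\mathcal F_{t-1}$, and $f_t$ is affine with values in $[\frac12,\frac32]$. Under $P_\lambda$ the null holds with $m=\frac12+\delta\lambda b/12$. Under $Q_\lambda$ the $Y_t$ are i.i.d. uniform, $m=\frac12$, and
$$\Psi(0,\nu^\circ)=\frac{\delta}{12}\int b^2\int_I\chi(x)e^{ix}\,dx,$$
which is a fixed nonzero multiple of $\delta$. So the stationary versions lie in $\mathcal N(C)$ and $\mathcal M(C)$, respectively, for a fixed $C$.

*Step 2: the mixtures.* Draw the $J$ signs independently and uniformly. Start from independent uniform values, and generate $2n$ pairs. Let $N_t$ be the number of earlier visits of $Z_s$ to the box containing $Z_t$.

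In each model, the posterior log odds of the current sign is a sum of $N_t$ terms. Corresponding terms in the two models differ by $O(\delta)$. So the two posterior means differ by $O(\delta N_t)$, and both vanish if $N_t=0$. The two predictive densities therefore differ by $O(\delta N_t)$. By the chain rule, the Kullback–Leibler divergence of the $Q$-mixture from the $P$-mixture is at most a constant times $\delta^2\sum_tE_QN_t^2$.

Under $Q_\lambda$, successive conditioning shows that $Z_s$ and $Z_t$ share a box with probability $1/J$ for every $s<t$. Separate the dates $s>t-q$, and split the rest into residue classes modulo $q$. Given $Z_t$, each class contributes a binomial count. Hence $E_QN_t^2\lesssim n/J+(n/J)^2\lesssim n/J$, and the divergence is
$$O(n^2\delta^{2+D})=o(1).$$

By Pinsker's inequality the two mixtures merge in total variation. By Doeblin's bound, the last $n$ observations are within $o(1)$ of stationarity, uniformly in $\lambda$. Thus $\min_\lambda E_{Q_\lambda}T_n\le\max_\lambda E_{P_\lambda}T_n+o(1)$. ∎

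### C.3 Proof for Theorem 4

Factor the transition density of $Q$ as $f_X(x\mid\mathbf w)f_Y(y\mid x,\mathbf w)$, and put $m^*(\mathbf w)=E_Q(Y_t\mid\mathbf W_{t-1}=\mathbf w)$. Let $\mathbb T=\mathbb R/\mathbb Z$.

*Step 1: absorbing the reading error.* The range of $m^*$ is a compact subset of $(0,1)$. Choose $0<M_-<M_+<1$ so that it lies in $(M_-,M_+)$. Choose positive smooth densities on $I$ with means $M_-$ and $M_+$, and let $\rho_M$ be their convex combination with mean $M$. Thus $\rho_M$ is affine in $M$.

Choose a smooth $\Gamma:\mathbb T\to[M_-,M_+]$ that is affine on $[-\frac14,\frac14]$ and maps $(-\frac14,\frac14)$ onto an open interval containing the range of $m^*$. For small $\delta>0$, the equation
$$(1-\delta)\,\Gamma(\theta(\mathbf w))+\delta\int_{\mathbb T}\Gamma=m^*(\mathbf w)$$
defines a smooth function $\theta$ with $|\theta|\le\frac14-\delta$.

Let $\kappa$ be a smooth even probability density on $\mathbb T$, supported in $[-\delta,\delta]$ and constant on $[-\delta/2,\delta/2]$. Put $H=\delta+(1-\delta)\kappa$ and $a=\kappa/H$, so that $0\le a\le1/(1-\delta)$. For $\vartheta\in\mathbb T$, define
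$$h_\vartheta(y\mid x,\mathbf w)=\rho_{\Gamma(\vartheta)}(y)+a\big(\vartheta-\theta(\mathbf w)\big)\big\{f_Y(y\mid x,\mathbf w)-\rho_{m^*(\mathbf w)}(y)\big\}.$$
Then
$$\int h_\vartheta\,dy=1,\qquad\iint y\,h_\vartheta\,f_X\,dy\,dx=\Gamma(\vartheta).\tag{C.1}$$

Wherever $a\neq0$, we have $\Gamma(\vartheta)=m^*(\mathbf w)+O(\delta)$. So $h_\vartheta$ is always within $O(\delta)$ of a convex combination of $\rho_{\Gamma(\vartheta)}$ and $f_Y$. Fix $\delta$ small enough that $h_\vartheta$ is bounded away from zero.

Let $F$ be any smooth function on $\mathbb T$ supported within $\delta/2$ of $\theta(\mathbf w)$, and put $\varpi=H(\cdot-\theta(\mathbf w))+F''$. We claim that
$$\int_{\mathbb T}h_\vartheta(y\mid x,\mathbf w)\,\varpi(\vartheta)\,d\vartheta=f_Y(y\mid x,\mathbf w).\tag{C.2}$$
Indeed, as a function of $\vartheta$, $h_\vartheta$ is a linear combination of $1$, $\Gamma$ and $a(\cdot-\theta(\mathbf w))$. These three functions are affine on the support of $F$, so $F''$ contributes nothing. Their integrals against $H(\cdot-\theta(\mathbf w))$ are $1$, $m^*(\mathbf w)$ and $1$, respectively. This proves (C.2).

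*Step 2: writing the next mean.* Fix $(x,\mathbf w)$. Let $\mathbf w'(y)$ be the state that follows $\mathbf w$ when $(x,y)$ is observed, and put
$$\tau(y)=\omega y+\theta(\mathbf w'(y)).$$
Let $v(y)=(1,y)^\top$, and let $\kappa_1$ be a smooth probability density on $\mathbb T$ supported in $[-\delta/2,\delta/2]$. For $\xi\in\mathbb T$ and $h\in C^1(I)$, put
$$A(\xi)=\int_Ivv^\top\kappa_1(\xi-\tau)\,dy,\qquad U_h''(\xi)=\int_Iv\,h\,\{1-H(\xi-\tau)\}\,dy .$$
The last integral has mean zero in $\xi$, and $U_h$ denotes the periodic solution with mean zero. Define
$$\mathcal Eh(y\mid\xi)=h(y)H(\xi-\tau(y))+\partial_\xi^2\big\{\kappa_1(\xi-\tau(y))\,v(y)^\top A(\xi)^{-1}U_h(\xi)\big\}.\tag{C.3}$$

The map $h\mapsto\mathcal Eh$ is linear. It preserves mass and mean for every $\xi$, because
$$\int_Iv\,\mathcal Eh\,dy=\int_Iv\,h\,H(\xi-\tau)\,dy+U_h''(\xi)=\int_Iv\,h\,dy.\tag{C.4}$$

We check that $A$ is invertible and that (C.3) is positive. For large $\omega$, we have $\tau'\ge\omega/2$, and $\tau''$ is bounded independently of $\omega$. For any continuous $\varphi$ on $\mathbb T$ with mean zero, one integration by parts gives
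$$\Big|\int_IG(y)\,\varphi(\xi-\tau(y))\,dy\Big|\lesssim\omega^{-1}\|G\|_{C^1}\|\varphi\|_\infty .$$
Apply this to $\kappa_1-1$, $\kappa_1'$, $\kappa_1''$ and $1-H$. In $C^2(\mathbb T)$, and uniformly in $(x,\mathbf w,\vartheta)$, we obtain
$$A=\int_Ivv^\top+O(\omega^{-1}),\qquad U_{h_\vartheta}=O(\omega^{-1}).$$
So for $h=h_\vartheta$, the second term of (C.3) is $O(\omega^{-1})$, while the first is at least $\delta\min h_\vartheta$.

Fix $\omega$ large. Then $\mathcal Eh_\vartheta(y\mid\xi)$ is a positive $C^\infty$ function of $(y,x,\mathbf w,\vartheta,\xi)$ on a compact set. By linearity and (C.2) with $F=0$, the function $\mathcal Ef_Y$ is positive too.

*Step 3: the null laws.* Let $y_1,\dots,y_q$ be the lags of $Y$ in $\mathbf w$. For a smooth function $\xi:I\to\mathbb T$, let $P_\xi$ be the stationary law with transition density
$$f_X(x\mid\mathbf w)\;\mathcal Eh_\vartheta\big(y\mid\xi(y_{j-1})\big),\qquad\vartheta=\xi(y_j)-\omega y_1 .$$
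This is where $j\ge2$ is used: the key $\xi(y_{j-1})$ is known before the new value is drawn.

The function $\xi$ enters only through two parameters in $\mathbb T$. So the density is bounded above and below, and each of its derivatives in $(x,y)$ is bounded, uniformly in $\xi$. By (C.4) and (C.1),
$$E(Y_t\mid\mathcal F_{t-1})=\Gamma\big(\xi(Y_{t-j})-\omega Y_{t-1}\big).$$
Together with Doeblin's bound and $s_j=0$, this shows that all the laws $P_\xi$ lie in a single class $\mathcal N(C)$.

*Step 4: averaging over the key.* Cut $I$ into $J$ equal intervals. Let $\xi$ take independent uniform values on their central parts, each of length $J^{-1}-J^{-2}$, and interpolate smoothly between these parts.

Run an auxiliary chain for $N$ steps. Draw $\mathbf W_0$ from $Q$, independently of $\xi$. Use the transition of $P_\xi$ throughout, except that $h_\vartheta$ is replaced by $f_Y$ at the first step.

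Let $\Omega$ be the set of paths on which $Y_{1-q},\dots,Y_N$ lie in distinct central parts. Since $f$ is bounded, $Q(\Omega^c)\lesssim N^2/J$.

Fix a path in $\Omega$, and let $\mathcal E_t$, $f_{Y,t}$ and $h_{t,\vartheta}$ denote the objects above at $(X_t,\mathbf W_{t-1})$. The keys $\xi_t=\xi(Y_{t+1-j})$, $1\le t\le N$, are independent and uniform. Apart from the initial density and the factors $f_X$, the path has density
$$\mathcal E_1f_{Y,1}(Y_1\mid\xi_1)\prod_{t=2}^N\mathcal E_th_{t,\vartheta_{t-1}}(Y_t\mid\xi_t),\qquad\vartheta_t=\xi_t-\omega Y_t .$$

The key $\xi_1$ occurs only in the first two factors. By (C.3), the first factor, as a function of $\vartheta_1$, equals $f_{Y,1}(Y_1)\varpi(\vartheta_1)$. Here $\varpi$ has the form required in (C.2) at the state $\mathbf W_1$. The operator $\mathcal E_2$ is linear and does not involve $\vartheta_1$. So integrating over $\xi_1$ turns the first two factors into
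$$f_{Y,1}(Y_1)\;\mathcal E_2f_{Y,2}(Y_2\mid\xi_2).$$
Repeat this for $\xi_2,\dots,\xi_{N-1}$, and finish with $\int\mathcal E_Nf_{Y,N}(Y_N\mid\xi_N)\,d\xi_N=f_{Y,N}(Y_N)$. The result is $\prod_tf_{Y,t}(Y_t)$.

The averaged density thus equals that of $Q$ on $\Omega$, so the two path laws are within $Q(\Omega^c)$ in total variation. Apply $T_n$ to the last $n$ observations. Doeblin's bound gives, for some $c>0$,
$$E_QT_n\le\sup_\xi E_{P_\xi}T_n+O(N^2/J)+O(e^{-c(N-n)}).$$
Let $J\to\infty$ and then $N\to\infty$. ∎

### C.4 Proof for Theorem 5

*(i)* In $\mathcal G_1(\sigma,C)$, the density $f_t$ is normal with variance $\sigma^2$, so its derivative is bounded. Since $E|m|\le E|Y_t|$ is bounded, the marginal density of $Y_t$ is bounded below on $I$. Assumption 3 is empty. Thus $\mathcal G_1(\sigma,C)\subset\mathcal N(C')$ for some $C'$, and Theorem 1 applies. A Gaussian VAR(1) also satisfies Assumptions 1 and 2, so Theorem 2(i) and the remark after it give the power claim.

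*(ii) Step 1: a representation of $Q$.* Write the VAR as $A(\mathsf L)V_t=\tilde e_t$, where $\mathsf L$ is the lag operator. Put $a(z)=\det A(z)=1-\sum_{i=1}^{2k}a_iz^i$. The final equations (Zellner and Palm, 1974) are
$$a(\mathsf L)V_t=\operatorname{adj}A(\mathsf L)\,\tilde e_t .$$
The right side is a moving average of order $k$ whose spectral density is positive definite everywhere. It stays positive definite after subtracting the spectral density of $\sigma e_t$, for small $\sigma$.

A positive definite spectral density that is a trigonometric polynomial of degree at most $k$ is that of a moving average of order $k$ (Hannan, 1970). So $Q$ is the stationary law of
$$V_t=\sum_{i=1}^{2k}a_iV_{t-i}+\sum_{i=0}^kC_i\,\xi_{t-1-i}+\sigma e_t,\tag{C.5}$$
where the $C_i$ are real matrices and all $\xi_t$, $e_t$ are independent $N(0,I_2)$.

*Step 2: the null laws.* Draw a table of $J$ independent $N(0,I_2)$ vectors. Let $\xi(y)$ be the entry with label $\lfloor J^2y\rfloor\bmod J$, and replace $\xi_t$ by $\xi(Y_t)$ in (C.5). The resulting model has $q=2k$ lags, and its equation for $Y_t$ does not contain $X$.

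For large $J$, a normal variable with a fixed positive variance and any mean has each label with probability at most $2/J$. Call a table *good* if the average of $|\xi|^8$ over its entries is at most $c_8=2E|\xi_t|^8$. A table is good with probability tending to one as $J\to\infty$.

Fix a good table. Then $E(|\xi(Y_t)|^8\mid\mathcal F_{t-1})\le2c_8$. Let $U(\mathbf w)$ be the sum of $|(x_i,y_i)|+|\xi(y_i)|$ over the $q$ lags. Since $a$ has no zero in the closed unit disc, there is $\varrho<1$ such that the chain started at $\mathbf w$ satisfies
$$\|U(\mathbf W_t)\|_8\lesssim\varrho^tU(\mathbf w)+1.\tag{C.6}$$

The set $\mathsf E=\{(x,y)\in I^2:|\xi(y)|^8\le2c_8\}$ has area at least $\frac12$. Along paths that start in $\{U\le R\}$ and stay in $\mathsf E$, the conditional means are bounded. So for fixed $t_0\ge q$, the $t_0$-step kernel from $\{U\le R\}$ dominates a constant multiple of the uniform law on $\mathsf E^q$.

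We use Harris' theorem in the form given by Hairer and Mattingly (2011). Suppose a kernel $\mathsf P$ satisfies $\mathsf PU\le U/2+b$, and dominates $c$ times a fixed probability measure on $\{U\le R\}$ for some $R>4b$. Then it has a unique invariant law. The total variation distance of $\mathsf P^t(\mathbf w,\cdot)$ from that law is at most $C_0\varrho_0^t(1+U(\mathbf w))$, where $C_0$ and $\varrho_0<1$ depend only on $(b,c,R)$.

By (C.6), this applies to the $t_0$-step kernel for large $t_0$, with constants that do not depend on the good table. It gives a uniform geometric mixing bound, and (C.6) gives a uniform bound on the stationary eighth moment. So all good tables, for all large $J$, yield laws in a single class $\mathcal G_{2k}(\sigma,C)$.

*Step 3: averaging over the table.* Draw $\mathbf W_0$ from $Q$, independently of the table, and run $N$ steps. Reveal each entry when it is first needed. Until a label repeats, the series follows (C.5) with fresh vectors $\xi_t$. A repeat has probability $O(N^2/J)$.

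For a good table, $EU(\mathbf W_0)\lesssim1$, so the last $n$ observations are within $O(e^{-c(N-n)})$ of the stationary null law. Under (C.5), they are centered Gaussian, and their covariance tends to the nonsingular covariance under $Q$ as $N\to\infty$. Their law therefore tends to the law under $Q$ in total variation. Letting $J\to\infty$ and then $N\to\infty$ proves the claim. ∎
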